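# The Minimax Rate of Distributed Sparse Learning with Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well an $s$-sparse linear predictor in dimension $p$ can be learned in few rounds from $N=mn$ observations spread over $m$ machines, when the loss is only convex and Lipschitz. If each worker sends $B$ bits per round, enough for a few vectors, the minimax excess risk is $\sqrt{s/N}+s/(n+mB/p)$ up to subpolynomial factors. This holds for every number of rounds between $\log\log N$ and $(Np)^{o(1)}$. The upper bound uses a gradient-shifted loss and needs neither smoothness nor curvature. The lower bound covers arbitrary interactive protocols. For smooth losses with restricted curvature $\kappa$, we also show that the known requirement $n\gtrsim s^2\log p/\kappa^2$ can be replaced by $n+m\gtrsim s/\kappa$, up to logarithms, and that this is sharp for small $\kappa$. The results concern communication: our estimator takes time exponential in $s$.

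## 1 Introduction

Consider the risk of a linear predictor under a convex loss,
$$\mathcal L(\beta)=\mathbb E_{(X,Y)\sim\mathcal D}\,\ell(Y,\langle X,\beta\rangle),\qquad \beta\in\mathbb R^p .$$
Each of $m$ machines holds $n$ independent observations from the unknown distribution $\mathcal D$, and $N=mn$. The aim is to make the excess risk over sparse predictors small:
$$\mathcal E(\beta)=\mathcal L(\beta)-\min_{\mathcal B_s}\mathcal L,\qquad \mathcal B_s=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_2\le1\}.$$
With subgaussian features, one machine achieves $\sqrt{s\log p/n}$, and pooling the data achieves $\sqrt{s\log p/N}$.

Wang, Kolar, Srebro and Zhang (2016) showed that a few rounds of gradient exchange can replace pooling. In their method, EDSL, the master minimizes its own penalized loss after shifting it by the global gradient. Their analysis needs a smooth loss, restricted strong convexity, a sparse population minimizer, and $n\gtrsim s^2\log p$. They asked whether the assumptions can be weakened and whether the local sample size can be reduced. We answer both questions, at the level of what communication permits, with matching upper and lower bounds.

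A *$(T,B)$-protocol* has $T$ rounds. In each round the master (machine 1) broadcasts a message, and every worker replies with $B$ bits computed from its data and all earlier broadcasts. The master then outputs any vector in $\mathbb R^p$. Randomness, computation, reuse of data and broadcast length are unrestricted.

**Notations** We write $[n]=\{1,\dots,n\}$, and $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$. The orthogonal projection onto $V$ is $P_V$. The standard normal density is $\varphi$, and $\gamma$ is the standard Gaussian measure in any dimension. Logarithms are natural, and $Np\ge16$.

### 1.1 Overview of main results

Suppose each message has the size of a few vectors, and ignore subpolynomial factors.

- **Gradients square the local error.** Exchanging only iterates and gradients, $T$ rounds give excess risk $\sqrt{s/N}+(s/n)^{1-2^{-T}}$. If each worker also sends one observation, $n$ is replaced by $n+m$.
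- **Nothing better is possible.** No protocol with subpolynomially many rounds goes below $s/(n+m)$. The centralized rate is therefore attainable exactly when $n\gtrsim ms$ or $m\gtrsim ns$. Without curvature, no condition of the form $n\ge\mathrm{poly}(s,\log p)$ suffices.
- **With smoothness and small curvature $\kappa$, the threshold is $n+m\asymp s/\kappa$.**

| Approach | Loss and curvature | Centralized rate attained if | Rounds |
|---|---|---|---|
| Debiased averaging | smooth, constant curvature | $n\gtrsim ms^2$ | $1$ |
| EDSL | smooth, curvature $\kappa$ | $n\gtrsim s^2/\kappa^2$ | $\log m$ |
| Theorem 3.6 | smooth, curvature $\kappa$ | $n+m\gtrsim s/\kappa$ | $\log N\log\log N$ |
| Theorem 3.2 | convex, no curvature | $n\gtrsim ms$ or $m\gtrsim ns$ | $\log\log N$ |

Table 1: Sample size conditions, without logarithmic factors. The first two methods run in polynomial time. The last two conditions come with matching lower bounds.

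### 1.2 Related Work

Shifted local objectives go back to Shamir et al. (2014). Wang et al. (2016) and Jordan et al. (2019) developed them for sparse estimation, removing the limit on $m$ in debiased averaging (Lee et al., 2017). Versions for quantile regression obtain curvature from conditions on the noise density (Tan et al., 2022). First-order methods need no local sample size, but their number of rounds grows with the condition number (Maros et al., 2022). Distributed variance reduction treats smooth losses in Euclidean geometry (see Wang, Wang and Srebro, 2017). Its guarantees depend on $\|X\|_2^2$, which here can be of order $p$.

Among lower bounds, Arjevani and Shamir (2015) use chain constructions against a structured class of algorithms. Braverman et al. (2016) show that sparse regression needs about $\min(n,p)$ bits per machine, which does not constrain protocols that send whole vectors. Dagan et al. (2019) prove quadratic space bounds for dense linear prediction. Dudeja and Hsu (2024) and Garg et al. (2026) study communication and memory for planted structures. To our knowledge, none of these works yields the term $s/(n+mB/p)$.

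Several ingredients are borrowed. The algorithm draws on sequential randomized aggregation (Audibert, 2009) and on exponential weights with a known loss component (Rakhlin and Sridharan, 2013). Moment matching by Legendre polynomials follows Diakonikolas et al. (2017). Lemma A.3 is a sparse, exponentially tilted relative of the anticoncentration bounds for Gap-Hamming (Chakrabarti and Regev, 2012; Vidick, 2012). Its proof uses the Hubbard–Stratonovich transform.

## 2 Methodology

Fix a subgradient $\ell'$ in the second argument, and put $\nabla\mathcal L(b)=\mathbb E\,\ell'(Y,\langle X,b\rangle)X$. For an observation $(x_i,y_i)$, the Bregman divergence is
$$D_i(\beta,b)=\ell(y_i,\langle x_i,\beta\rangle)-\ell(y_i,\langle x_i,b\rangle)-\ell'(y_i,\langle x_i,b\rangle)\langle x_i,\beta-b\rangle\ge0 .$$
Let $D(\beta,b)$ be its expectation. Up to a constant, the shifted loss of EDSL is $\langle g,\beta\rangle+D_i(\beta,\widehat\beta_{t-1})$, where $g$ is the global gradient. The local term is nonnegative, so a small sample can estimate it in *relative* error. This replaces strong convexity.

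The set $\mathcal B_s$ is not convex, so a good iterate can have large divergence from the best sparse predictor. We therefore aggregate rather than minimize, and give extra weight to candidates that diverge from the current mean.

**Algorithm 1: Shifted exponential weights.**

**Input:** a finite set $\mathcal N\subset\mathcal B_s$ with $|\mathcal N|\ge3$, a clipping level $A$, and integers $T\ge1$ and $0\le k\le n$.

**Initialization:** With its first message, each worker sends $k$ observations, so the master holds $n_0=n+k(m-1)$. Reserve $T$ batches of size $n'=\lfloor n_0/2T\rfloor$ at the master. From all remaining data, reserve $T$ gradient batches of size $\lfloor N/2T\rfloor$. Choose any $\widehat\beta_0\in\mathcal N$ and set
$$r=\frac{\log|\mathcal N|}{n'},\qquad \delta_t=\tfrac14r^{2^{-t}},\qquad \eta_t=\frac{\delta_t}{2A},\qquad \bar D_i=\min(D_i,A).$$
If $n'<\log|\mathcal N|$, output $\widehat\beta_0$.

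**For $t=1,\dots,T$:**

- **Workers** receive $\widehat\beta_{t-1}$ and send their contributions to $g_t$, the average gradient at $\widehat\beta_{t-1}$ over gradient batch $t$.
- **Master** passes through its batch $t$. For $i=1,\dots,n'$ it forms the following distribution on $\mathcal N$, its mean, and a loss:
$$q_i(\beta)\propto\exp\Big(-\eta_t\Big[i\langle g_t,\beta\rangle+\sum_{i'<i}U_{i'}(\beta)\Big]\Big),\qquad b_i=\sum_{\beta}q_i(\beta)\,\beta,$$
$$U_i(\beta)=(1+\delta_t)\bar D_i(\beta,\widehat\beta_{t-1})-\tfrac12\bar D_i(\beta,b_i).$$
It then draws $\widehat\beta_t$ uniformly from $b_1,\dots,b_{n'}$.

**Output:** the average $\widehat\beta$ of $\widehat\beta_1,\dots,\widehat\beta_T$ with weights proportional to $\alpha_t=2^{t-T}r^{2^{-t}-2^{-T}}$.

Each vector or observation is sent with $O(p\log(Np))$ bits (Appendix A.1).

## 3 Theoretical Results

Proofs are in the Appendix. Our first results restrict only the upper tails of the features.

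**Assumption 3.1.** *The loss $\ell(y,\cdot)$ is convex and $1$-Lipschitz, and $\mathbb E\exp(\langle X,v\rangle^2)\le2$ for all unit vectors $v$. Either $Y\in\{\pm1\}$, or $|Y|\le2$ and $\ell$ is also $1$-Lipschitz in $y$.*

The condition on $Y$ is used only to encode labels.

**Theorem 3.2.** *Under Assumption 3.1, run Algorithm 1 with a minimal $N^{-2}$-net of $\mathcal B_s$ and $A=C\sqrt{\log N}$. Then*
$$\mathbb E\,\mathcal E(\widehat\beta)\lesssim\sqrt{\frac{Ts\log(ep)}{N}}+\sqrt{\log N}\left(\frac{Ts\log(Np)}{n+k(m-1)}\right)^{1-2^{-T}}.$$

For the lower bounds, put
$$\Xi=\exp\Big(C\sqrt{\log(Np)\,\log(T\log(Np))}\Big)$$
with a large absolute constant $C$. This is $(Np)^{o(1)}$ whenever $T$ is. The Huber loss equals $(y-u)^2/2$ for $|y-u|\le1$ and $|y-u|-\frac12$ otherwise.

**Theorem 3.3.** *Let $\ell$ be the absolute loss or the Huber loss, let $1\le s\le p$, and let $p\le B\le(Np)^2$. For every $(T,B)$-protocol there is a distribution satisfying Assumption 3.1 with*
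$$\mathbb E\,\mathcal E(\widehat\beta)\ge\frac1\Xi\min\left\{1,\ \sqrt{\frac sN}+\frac{s}{n+mB/p}\right\}.$$

Take $\lceil\log_2\log N\rceil$ rounds and the largest affordable $k$ in Theorem 3.2. The two theorems then give the minimax rate.

**Corollary 3.4.** *If $Cp\log(Np)\le B\le(Np)^2$ and $\log_2\log N\le T\le(Np)^{o(1)}$, the minimax excess risk of $(T,B)$-protocols under Assumption 3.1 is*
$$(Np)^{\pm o(1)}\min\left\{1,\ \sqrt{\frac sN}+\frac{s}{n+mB/p}\right\}.$$

Thus $\log\log N$ rounds reach the centralized rate, up to logarithms, when $n+mB/p\ge\sqrt{sN}$. If this inequality fails by a factor $(Np)^c$ for a fixed $c>0$, and $\sqrt{s/N}\le(Np)^{-c}$, then $(Np)^{\Omega(c^2)}$ rounds are necessary.

We next turn to estimation under curvature.

**Assumption 3.5.** *The loss $\ell(y,\cdot)$ is $1$-smooth, and $\mathcal L$ has a global minimizer $\beta^*\in\mathcal B_s$. For some $\kappa\in(0,1]$,*
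$$\mathcal L(\beta^*+v)-\mathcal L(\beta^*)\ge\kappa\|v\|_2^2\quad\text{whenever }\|v\|_2\le2\text{ and }\|v\|_1\le12\sqrt s\|v\|_2 .$$

This is a condition on the population risk. The local empirical losses may be degenerate.

**Theorem 3.6.**

*(a) There is a factor $\Lambda=\mathrm{polylog}(Np)$ such that the following holds under Assumptions 3.1 and 3.5. If $n+m-1\ge\Lambda s/\kappa$, a protocol with $O(\log N\log\log N)$ rounds and $B=O(p\log(Np))$ returns $\widehat\beta\in\mathcal B_s$ satisfying, with probability at least $0.9$,*
$$\|\widehat\beta-\beta^*\|_2\le\frac\Lambda\kappa\sqrt{\frac sN}.$$

*(b) Let $\ell$ be the Huber loss, $s\ge\Xi$, $p\le B\le(Np)^2$, and $\kappa\le\Xi^{-1}\min\{1,s/(n+mB/p)\}$. For every $(T,B)$-protocol there is a distribution satisfying both assumptions under which $\|\widehat\beta-\beta^*\|_2\ge1/\Xi$ with probability at least $0.9$.*

### 3.1 Sketch of Proof

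The upper bounds follow from a recursion that controls the risk and the divergence together.

**Lemma 3.7.** *Suppose Assumption 3.1 holds, $r\le1$, and $\mathcal N$ has diameter at most $\varrho\in[1/N,2]$. Take $A=C\sqrt{\log N}$, or $A=C\varrho^2\log N$ if the loss is $1$-smooth. For every $\beta\in\mathcal N$,*
$$\mathbb E\Big[\mathcal L(\widehat\beta_t)-\mathcal L(\beta)+\tfrac12D(\beta,\widehat\beta_t)\Big]\le\delta_t\,\mathbb ED(\beta,\widehat\beta_{t-1})+\frac{2Ar}{\delta_t}+C\varrho\sqrt{\frac{Ts\log(ep)}N}.$$

For the lower bounds we hide a chain of sparse vectors $\theta_0,\dots,\theta_{T+1}$. Any good predictor must correlate with the last one. Most observations are Gaussian, but for each link a fraction $w$ is slightly non-Gaussian along $\theta_{c-1}-\theta_c$.

The main estimate, Lemma A.5, says that each bit from a worker carries only about $w/p$ nats about the links not yet reached. Skipping a link takes about $s$ nats, and so about $sp/w$ bits. To prove the estimate, we draw nearly $p$ copies of the chain from the worker's posterior. Each copy constrains the worker's observations in an almost new direction, so one short message cannot be informative about all of them. Lemmas A.3 and A.4 show that interaction cannot spoil this near independence.

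## 4 Illustrative Examples

### 4.1 Sparse Quantile Regression and Support Vector Machines

The check loss and the hinge loss satisfy Assumption 3.1. With $k=0$, no raw observation leaves its machine. Theorem 3.2 then gives the centralized rate, up to logarithms, whenever $n\gtrsim ms$. The response may be discrete, the design singular, and the model misspecified.

For median regression with $m=n=p=s^{10}$ and messages of a few vectors, Corollary 3.4 gives the rate $s^{-9+o(1)}$. The centralized rate is $s^{-9.5+o(1)}$. A gap remains even though each machine has far more than $s^2\log p$ observations.

### 4.2 Sparse Logistic and Huber Regression

Both losses are smooth and Lipschitz, so Theorem 3.6(a) applies whenever the population risk satisfies Assumption 3.5. The number of machines counts toward the requirement $n+m\gtrsim s/\kappa$ just as the local sample size does.

In the lower bound for Huber regression, the second moment matrix of the features has condition number at most $2$. The small curvature comes from the loss, so whitening the design does not remove the difficulty.

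## 5 Conclusion and Discussion

The shifted loss remains optimal, up to subpolynomial factors, when smoothness and curvature are removed. It lowers the error from $\sqrt{s/n}$ to $s/n$ in $\log\log N$ rounds. Further progress costs either polynomially many rounds or as many bits as sending more observations to the master.

Two questions remain. Algorithm 1 enumerates $(Np)^{O(s)}$ candidates, and we do not know which rate is attainable in polynomial time. The factor $\Xi$ comes from moment matching, and we do not know whether it can be made polynomial in $T\log(Np)$.

## A Appendix

### A.1 Proof of Lemma 3.7

*Proof.* Drop the index $t$ and write $b_0=\widehat\beta_{t-1}$. Define
$$\Phi_i=-\frac1\eta\log\frac1{|\mathcal N|}\sum_{\beta'\in\mathcal N}\exp\Big(-\eta\Big[i\langle g,\beta'\rangle+\sum_{i'\le i}U_{i'}(\beta')\Big]\Big).$$
We have $|\eta U_i|\le1$ and $\eta U_i^2\le\delta\bar D_i(\cdot,b_0)+\frac12\bar D_i(\cdot,b_i)$. By Jensen's inequality and $e^{-x}\le1-x+x^2$ on $[-1,1]$,
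$$\Phi_i-\Phi_{i-1}=\frac1\eta\log\mathbb E_{q_i}e^{\eta\langle g,\cdot\rangle}-\frac1\eta\log\mathbb E_{q_i}e^{-\eta U_i}\ge\langle g,b_i\rangle+\mathbb E_{q_i}\big[\bar D_i(\cdot,b_0)-\bar D_i(\cdot,b_i)\big].$$
Also $\Phi_0=0$ and $\Phi_{n'}\le n'\langle g,\beta\rangle+\sum_iU_i(\beta)+\eta^{-1}\log|\mathcal N|$.

Observation $i$ is independent of $(b_0,g,q_i)$. Moreover $D_i(\beta,b)\le2|\langle x_i,\beta-b\rangle|$, and in the smooth case $D_i(\beta,b)\le\langle x_i,\beta-b\rangle^2/2$. In expectation we may therefore replace each $\bar D_i$ by $D$, with error $O(N^{-2})$. Since $b_i$ is the mean of $q_i$,
$$\mathbb E_{q_i}[D(\cdot,b_0)-D(\cdot,b_i)]=D(b_i,b_0)=D(\beta,b_0)+\mathcal L(b_i)-\mathcal L(\beta)-\langle\nabla\mathcal L(b_0),b_i-\beta\rangle .$$
Summing over $i$ and dividing by $n'$ gives the claim, with last term
$$\mathbb E\langle g-\nabla\mathcal L(b_0),\beta-\widehat\beta_t\rangle+O(N^{-2}).$$
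The vector $\beta-\widehat\beta_t$ is a convex combination of $2s$-sparse vectors of norm at most $\varrho$. Given $b_0$, the vector $g$ is an average of $\lfloor N/2T\rfloor$ independent subgaussian vectors with mean $\nabla\mathcal L(b_0)$. The maximal inequality over $\frac12$-nets of the $2s$-sparse unit spheres finishes the proof.

To use finitely many bits, first round the data to a grid of mesh $(Np)^{-4}$, setting $x=0$ if $\|x\|_\infty>Np$. This changes the risk on the unit ball by $O(N^{-2})$ and the subgaussian norm by a constant factor. Rounding the gradients and the $b_i$ toward zero on the same grid adds $O(N^{-2})$ to the expected inequalities above. □

### A.2 Proof of Theorems 3.2 and 3.6(a)

*Proof.* Theorem 3.2 is trivial if $n'<\log|\mathcal N|$. Otherwise, multiply Lemma 3.7 by $\alpha_t$ and sum over $t$. The divergence terms telescope because $\alpha_t\delta_t=\alpha_{t-1}/2$. We also have
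$$\alpha_1\delta_1\le r^{1-2^{-T}},\qquad \alpha_tr/\delta_t=2^{t-T+2}r^{1-2^{-T}},\qquad \alpha_T=1,\qquad D(\beta,\widehat\beta_0)\lesssim A.$$
By convexity of $\mathcal L$,
$$\mathbb E\mathcal L(\widehat\beta)-\min_{\mathcal N}\mathcal L\lesssim Ar^{1-2^{-T}}+\varrho\sqrt{Ts\log(ep)/N}.\tag{A.1}$$
Theorem 3.2 follows from $\log|\mathcal N|\lesssim s\log(Np)$.

For Theorem 3.6(a), take $k=1$ and split the data among $J=\lceil\log_2N\rceil$ phases of $\lceil\log_2\log N\rceil$ rounds each. Phase $j$ starts from $c_j\in\mathcal B_s$ with $\|c_j-\beta^*\|_2\le2^{-j}$, where $c_0=0$. Stop and return $c_j$ if $2^{-j}\le\Lambda\kappa^{-1}\sqrt{s/N}$.

Otherwise run Algorithm 1 on an $N^{-2}$-net of $\{\beta\in\mathcal B_s:\|\beta-c_j\|_2\le2^{-j}\}$, with the smooth choice of $A$. By (A.1), its output $b$ satisfies, for some $\Lambda_0=\mathrm{polylog}(Np)$,
$$\mathbb E\mathcal L(b)-\mathcal L(\beta^*)\le\Lambda_0\big(4^{-j}s/n_0+2^{-j}\sqrt{s/N}\big)\le\frac{\kappa4^{-j}}{160J},$$
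where we take $\Lambda=320J\Lambda_0$. By Markov's inequality, $\mathcal L(b)-\mathcal L(\beta^*)\le\kappa4^{-j}/16$ with probability at least $1-1/(10J)$.

Since $\|b-\beta^*\|_1\le3\sqrt s\,2^{-j}$, Assumption 3.5 then forces $\|b-\beta^*\|_2\le2^{-j}/4$. A nearest point $c_{j+1}\in\mathcal B_s$ to $b$ is within $2^{-j-1}$ of $\beta^*$. A union bound over the phases completes the proof. □

### A.3 The hard distribution

For a large absolute constant $C_0$, set
$$K=T+1,\quad \Gamma=C_0K\log(Np),\quad \tau=\Gamma^2,\quad \Delta=e^{\sqrt{\log(Np)\log\tau}},\quad \zeta=(Np)^{-10}.$$
The constant in $\Xi$ is chosen so that $\Xi\ge\Delta^{300}$. Until the last part of Appendix A.6, assume $s\ge\Delta^{200}$. Then $\Delta\le Np$, which implies $\tau\le\Delta$. Put
$$\rho=\Delta^{-3},\quad \nu=\Delta^{-26},\quad s_0=s\Delta^{-80},\quad p_0=p\Delta^{-80},\quad w=\Delta^{-250}\min\Big\{1,\frac s{n+mB/p}\Big\}.$$
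Note that $p_0\ge s_0\ge\tau^{100}$ and $e^{-\tau}\le\zeta$.

**Lemma A.1.** *There is a probability density $h\varphi$ on $\mathbb R$ with the following properties.*

1. *$0.9\le h\le0.9e^{\tau^2}$, $h=1$ outside $[-1,\tau+1]$, and $\int_\tau^\infty h\varphi\ge\nu$.*
2. *$(1+|u|)\,|h(u)-1|\le\frac\rho{100}(1+e^{\tau u-\tau^2/2})$.*
3. *If $|a|,\alpha\le\rho$, the mean $H(a,\alpha)$ of $h$ under $\mathcal N(a,1-\alpha^2)$ is $1+O(\zeta)$.*

*Proof.* Let $M=\lceil10\log(Np)/\log\Delta\rceil$, so that $\tau^M\le\Delta^{11}$. With $P_j$ the Legendre polynomials, define
$$f_0=\mathbf 1_{[\tau,\tau+1]}-\mathbf 1_{[-1,1]}\sum_{j<M}(j+\tfrac12)P_j\int_\tau^{\tau+1}P_j,\qquad h=1+\nu f_0/\varphi .$$
Then $f_0$ is orthogonal to all polynomials of degree below $M$. On $[-1,1]$ we have $|f_0|\le M^2(2\tau+2)^M\le\Delta^{22}$ and $1/\varphi\le5$. On $[\tau,\tau+1]$ we have $1/\varphi(u)\le5e^{\tau u-\tau^2/2}$. This gives 1 and 2.

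The ratio of the $\mathcal N(a,1-\alpha^2)$ density to $\varphi$ is entire, and it is bounded by a constant on the complex disc of radius $1/\rho$. By Cauchy's estimate, its Taylor remainder of order $M$ on $[-2\tau,2\tau]$ is $O((2\tau\rho)^M)=O(\zeta)$. Since $\nu\int|f_0|\le1$, property 3 follows. □

**The chain.** Let $d=\lfloor s/(K+1)\rfloor$. Give each of $\theta_0,\dots,\theta_K$ its own $d$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. Independently in each block, place one entry $\pm d^{-1/2}$ with uniform position and sign. The *link directions* are $v_c=(\theta_{c-1}-\theta_c)/\sqrt2$ for $c\in[K]$.

For $v=v_c$ or $v=\theta_K$, and every fixed subspace $V$,
$$\mathbb E\exp(d\|P_Vv\|_2^2/4)\le\exp(2s\dim V/p).\tag{A.2}$$
To see this, condition on the positions, and let $Q$ be the corresponding principal submatrix of $P_V$. Comparing signs with Gaussians bounds the conditional expectation by $\det(I-Q/2)^{-1/2}\le e^{\operatorname{tr}Q/2}$. Now average over the independent positions, using $e^{x/2}\le1+x$ on $[0,1]$.

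**The distribution $\mathcal D_\theta$.** Let $\delta=1/(2\Gamma\tau^2)$. Each observation has a hidden type.

- With probability $w$ it is the *source*: $x=\theta_0/\tau^2$ and $y=\delta$.
- For each $c\in[K]$, with probability $w$ it belongs to *link $c$*: draw $z\sim h(\langle z,v_c\rangle)\gamma(dz)$.
- Otherwise it is *background*: draw $z\sim\gamma$.

For the last two types, $x=(z+z')/\tau^2$ with an independent $z'\sim\gamma$. Their label is drawn independently. It is $0$ with probability $\epsilon_0/4$, where $\epsilon_0=\nu w\delta^2/64$, and is otherwise $\pm y_0$ with a uniform sign. We take $y_0=\delta\Gamma$ for the absolute loss and $y_0=1+\delta\Gamma$ for the Huber loss. Assumption 3.1 holds because $z$ has subgaussian norm $O(\tau)$.

**Lemma A.2.** *There is a constant $\mathcal L_0\le\inf\mathcal L$ such that $\min_{\mathcal B_s}\mathcal L\le\mathcal L_0+\epsilon_0/2$, and*
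$$\mathcal L(\beta)<\mathcal L_0+\epsilon_0\quad\Longrightarrow\quad\|\beta\|_2\le1\ \text{ and }\ \langle\beta,\theta_K\rangle\ge1/(4\Gamma).$$
*For the Huber loss, Assumption 3.5 holds with $\kappa=\epsilon_0/(16\tau^4)$.*

*Proof.* Averaged over the labels $\pm y_0$, the loss at prediction $u$ is a constant plus $\psi((|u|-\delta\Gamma)_+)$. For the absolute loss $\psi(t)=t$. For the Huber loss $\psi(t)=t^2/4$ on $[0,2]$ and $\psi(t)=t-1$ beyond. Let $\mathcal L_0$ be the contribution of this constant to the risk, and write $\tilde\beta=2\Gamma\beta$.

The choice $\tilde\beta=\sum_c\theta_c$ gives $\beta\in\mathcal B_s$ and fits the source exactly. It is orthogonal to every link direction, so $\langle z+z',\tilde\beta\rangle\sim\mathcal N(0,2K+2)$. The Gaussian tail beyond $\Gamma$ and the zero labels each contribute at most $\epsilon_0/4$.

Conversely, Jensen's inequality shows that each of the following costs at least $\epsilon_0$.

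- If $\|\tilde\beta\|_2>2\Gamma$, the background costs at least $\psi(\delta)/4$.
- If $\langle\tilde\beta,\theta_0\rangle<3/4$, the source costs at least $w\psi(\delta/4)$.
- If $\langle\tilde\beta,\theta_{c-1}-\theta_c\rangle>1/(4K)$, link $c$ costs at least $w\nu\psi(\delta)/2$. Indeed, given $\langle z,v_c\rangle\ge\tau$, the mean of $\langle z+z',\tilde\beta\rangle$ is at least $\tau/(6K)\ge\Gamma+1$.

Excluding all three gives $\|\beta\|_2\le1$ and $\langle\tilde\beta,\theta_K\rangle\ge1/2$.

Projection onto the span of the $\theta_c$ does not increase the risk, again by Jensen's inequality. Hence a global minimizer lies in $\mathcal B_s$. For the Huber loss, background observations with label zero contribute a Hessian of at least $\epsilon_0I/(8\tau^4)$ on $\|\beta\|_2\le3$. □

### A.4 Limited interaction cannot predict a projection

In this section $v$ denotes a link direction, and $\mu_0$ is its prior law.

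**Lemma A.3.** *Let $\xi$ be a law on an affine subspace $z_0+W^\perp$, where $z_0\in W$ and $\dim W\le p_0$. Suppose it is supported in $\{\|z\|_\infty\le\tau^2\}$ and has density at most $e^{4p_0}$ with respect to the standard Gaussian on that subspace. Let $d\mu/d\mu_0\le e^{6s_0}$ and $\varepsilon=\Delta^{-24}$. Then*
$$\Psi(\lambda)=\log\mathbb E_{\xi\otimes\mu}e^{\lambda\langle z,v\rangle-\lambda^2/2}+\varepsilon\lambda^2$$
*is convex on $|\lambda|\le\Delta^{12}$.*

*Proof.* Draw $(z,v)$ from $\xi\otimes\mu$ tilted by $e^{\lambda\langle z,v\rangle}$. We must show that $\operatorname{Var}\langle z,v\rangle\ge1-2\varepsilon$. Since $2|\lambda\langle z,v\rangle|\le2\Delta^{12}\tau^2\sqrt s\le s_0$, the laws of $z$ given $v$ and of $v$ given $z$ have densities at most $e^{s_0}$ with respect to $\xi$ and $\mu$.

Let $G=\lambda s_0^{-1/2}z+s_0^{1/2}v+g$, with an independent $g\sim\gamma$. The cross term in the density of $g$ cancels the tilt, so $z$ and $v$ are independent given $G$. Convexity of relative entropy and the capacity of the Gaussian channel give
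$$\mathbb E\,\mathrm{KL}(v\mid G\,\|\,\mu_0)\le\mathbb E\,\mathrm{KL}(v\mid z\,\|\,\mu_0)+I(v;G\mid z)\le7s_0+s_0/2,$$
and in the same way
$$\mathbb E\,\mathrm{KL}(z\mid G\,\|\,\gamma)\le4p_0+s_0+\lambda^2\tau^4p/(2s_0)\le6p_0 .$$

Let $V$ be the span of the eigenvectors of $\operatorname{Cov}(z\mid G)$ with eigenvalue below $1-\varepsilon$. It contains $W$. A law with covariance eigenvalues $\sigma_l$ has divergence at least $\frac12\sum_l(\sigma_l-1-\log\sigma_l)$ from $\gamma$. Each small eigenvalue in $W^\perp$ thus costs at least $\varepsilon^2/4$, so $\mathbb E\dim V\le25p_0/\varepsilon^2$.

Apply the Donsker–Varadhan inequality and (A.2) conditionally on $G$:
$$\mathbb E\|P_Vv\|_2^2\le\frac4d\big(8s_0+50s_0/\varepsilon^2\big)\le\varepsilon .$$
Therefore $\operatorname{Var}\langle z,v\rangle\ge\mathbb E[v^\top\operatorname{Cov}(z\mid G)v]\ge(1-\varepsilon)^2$. □

Call a random variable $\pi$ *blind* to a parameter if its conditional law given the parameter is always at most $e^{4s_0}Q$, for one probability measure $Q$. Blindness passes to randomized functions of $\pi$ and to functions of the parameter. By Markov's inequality, the posterior then has density at most $e^{5s_0}$ with respect to the prior, except with probability $e^{-s_0}$.

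**Lemma A.4.** *Let $z\sim\gamma$ and $v\sim\mu_0$ be independent, and put $u=\langle z,v\rangle$. Suppose $\pi$ is blind to $v$, and $z,v$ remain independent given $\pi$. Let $F$ be the density of $z$ given $\pi$ with respect to $\gamma$. Let $\omega=\omega(\pi,z)\in[0,1]$ satisfy $\omega F\le e^{3p_0}$, and let $W=W(\pi)$ be a subspace of dimension at most $p_0$. Then*
$$\mathbb E[\omega h(u)]\le2\,\mathbb E\omega+\zeta,\tag{A.3}$$
*and for every function $f$ of $(\pi,P_Wz,v)$ with $|f|\le\|z\|_2$,*
$$\mathbb E[\omega f\,u\,h(u)]\le\tfrac\rho5\,\mathbb E[\omega|f|]+\zeta.\tag{A.4}$$

*Proof.* We will discard events of total weight $\mathbb E[\omega;\cdot]=O(e^{-\tau^3})$. By Cauchy–Schwarz and $h\le e^{\tau^2}$, they contribute at most $\zeta$ to either left side.

First discard $\{\|z\|_\infty>\tau^2\}$ by setting $\omega=0$ there. Put $\bar\pi=(\pi,P_Wz)$. Given $\bar\pi$, the variables $z$ and $v$ are independent, and the law $\mu$ of $v$ is its posterior given $\pi$. Discard those $\pi$ for which $d\mu/d\mu_0$ exceeds $e^{5s_0}$ somewhere.

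Let $\xi$ be the law of $z$ given $\bar\pi$, reweighted by $\omega$. Its density with respect to the Gaussian on $P_Wz+W^\perp$ is $\omega F$ divided by the Gaussian integral of $\omega F$ over that subspace. The $\bar\pi$ for which this integral is below $e^{-p_0}$ have total weight at most $e^{-p_0}$. Discard them, so that $\xi$ satisfies the hypothesis of Lemma A.3.

For $\lambda\in\{\rho/8,-\rho/8,\tau\}$, call $v$ *bad* for $\bar\pi$ if
$$\int e^{\lambda\langle z,v\rangle-\lambda^2/2}\,\xi(dz)>e^{\rho^2/128}.$$
Bad pairs $(\bar\pi,v)$ with $\mu(\text{bad})\le e^{-s_0}$ have weight at most $e^{-s_0}$. For the other $\bar\pi$, apply Lemma A.3 to $\xi$ and $\mu(\cdot\mid\text{bad})$. We have $\Psi(0)=0$ and $\Psi(\lambda)\ge\rho^2/128$. At $\lambda_*=\Delta^{12}\operatorname{sign}\lambda$, convexity gives
$$\Psi(\lambda_*)-\varepsilon\lambda_*^2\ge\frac{\rho^2\Delta^{12}}{128\tau}-1\ge\tau^3 .$$
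But $u$ is unconditionally standard normal, so $\mathbb Ee^{\lambda_*u-\lambda_*^2/2}=1$. These bad pairs therefore have weight at most $e^{-\tau^3}$. Discard all bad pairs.

For the remaining pairs, Jensen's inequality at $\lambda=\pm\rho/8$ gives $|\mathbb E_\xi u|\le\rho/8$. Lemma A.1(2) and the bound at $\lambda=\tau$ give $\mathbb E_\xi(1+|u|)|h(u)-1|\le3\rho/100$. Hence $\mathbb E_\xi h(u)\le2$ and $|\mathbb E_\xi uh(u)|\le\rho/5$. □

### A.5 The information sent by one worker

Since $\theta$ is random, we may fix the protocol's randomness. We may also make the master's data and all messages public. Let $\Pi_t$ be the public record after round $t$, with $\Pi_0$ the master's data.

Write $\mathbb P_\theta$ for the true law, and $\mathbb P^{(t)}_\theta$ for the law in which links $c>t$ are replaced by background. The latter depends only on $\theta_0,\dots,\theta_t$. Put
$$Z_t=\frac{d\mathbb P_\theta}{d\mathbb P^{(t)}_\theta}(\Pi_t).$$
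The likelihood of $\Pi_t$ factors into that of $\Pi_0$ and the terms $\mathbb P_\theta(\mathcal A_j(\Pi_t))$. Here $\mathcal A_j(\Pi_t)$ is the set of datasets consistent with the messages of worker $j$.

Fix $t\le T$. Let $\sigma$ be the first $t'\ge0$ with $Z_{t'}>e^{s_0}$, capped at $t$, and define
$$\iota_j=\mathbb E\log\frac{\mathbb P_\theta(\mathcal A_j(\Pi_\sigma))}{\mathbb P^{(t)}_\theta(\mathcal A_j(\Pi_\sigma))}.$$

**Lemma A.5.** *For every worker $j$, we have $\iota_j\lesssim\Delta^{163}wB/p+np\zeta$.*

*Proof.* For $t=0$ we have $\iota_j=0$, so let $t\ge1$.

**Step 1: reduction to two parties.** One party is worker $j$. The other knows $\theta$ and all other data. At time zero and after each round, the second party either announces that $\sigma$ has been reached or discloses its part of the public record. Their transcript $\pi$ consists of $\sigma$, $\Pi_{\sigma-1}$ and the worker's last message (just $\sigma$ if $\sigma=0$).

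The likelihood of $\pi$ is a function of $\pi$ and the worker's data, times a function of $\pi$ and $\theta$. Hence $\iota_j$ is the divergence between two laws of $(\theta,\pi)$: the true one, and the one in which only this worker's links $c>t$ are replaced by background.

Condition on $\theta_0,\dots,\theta_{t-1}$ and on the types of the worker's observations. This can only increase the average divergence. Put $\vartheta=(\theta_t,\dots,\theta_K)$, and let $S$ index the worker's observations from links $c>t$. Their directions still have law $\mu_0$.

By a Chernoff bound, the worker has more than $s_0/\tau^2$ link observations with probability at most $2^{-s_0/\tau^2}$. The divergence is always at most $n\tau^2$, so these type vectors contribute at most $\zeta$. We exclude them.

The worker's variables together with $\pi$ are now blind to $\vartheta$. This follows from four factors, each at most $e^{s_0}$.

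- The joint density of the worker's $z_i$ with respect to $\gamma$ is at most $e^{s_0}$.
- On $\{\sigma=t'\}$ with $t'\ge1$, we have $Z_{t'-1}\le e^{s_0}$, and $\mathbb P_\theta^{(t'-1)}$ does not depend on $\vartheta$.
- Since $h\ge0.9$, the worker's own factor in $Z_{t'-1}$ is at least $(1-Kw/5)^n\ge e^{-s_0}$. Removing it costs at most $e^{s_0}$.
- There are at most $T+1\le e^{s_0}$ values of $\sigma$.

For $i\in S$, let $\mathbb P^i$ be the law in which $z_i$ is instead standard Gaussian. The true law is $\mathbb P=h(u_i)\mathbb P^i$, where $u_i$ is the projection of $z_i$ on its link direction. The blindness argument also holds under $\mathbb P^i$.

Let $\pi_i$ consist of the $z_l$ of all the worker's other link observations, followed by $\pi$. Under $\mathbb P^i$, the variables $z_i$ and $\vartheta$ are independent, and they remain so given $\pi_i$. Let $F$ be the density of $z_i$ given $\pi_i$, and $I_i=I(z_i;\pi_i)$, both under $\mathbb P^i$.

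**Step 2: the $I_i$ are small.** Define $I_i$ in the same way for a background index. It depends only on the types of the other indices. Given $\theta$ and the link variables, the background variables are independent, and the transcript carries at most $TB$ bits about them. So their $I_i$ sum to at most $TB$. An index is at most $2Kw$ times as likely to lie in $S$ as to be background. Averaging over types,
$$\mathbb E\sum_{i\in S}I_i\le2KwTB.\tag{A.5}$$

**Step 3: link observations are rarely exposed.** Put $E_i=\{F(z_i)>e^{p_0}\}$. We claim that
$$\mathbb P(E_i)\lesssim I_i/p_0+\zeta.\tag{A.6}$$
Let $\tilde{\mathbb P}$ be the product of the $\mathbb P^i$-laws of $z_i$ and $(\pi_i,\vartheta)$. Then $\mathbb P^i=F\tilde{\mathbb P}$ and $I_i=\tilde{\mathbb E}\chi(F)$, where $\chi(x)=x\log x-x+1\ge0$.

Let $F_l$ be the density of $z_i$ given the prefix of $\pi_i$ ending with the worker's $l$-th bit. The other party's messages do not change this density, and $F_l(z_i)$ is a $\tilde{\mathbb P}$-martingale. Let $l_*$ be the first time it exceeds $e^{p_0}$. Since $\chi$ is convex and $\chi(x)\ge(p_0-1)x$ for $x\ge e^{p_0}$, optional stopping gives
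$$\mathbb P^i(l_*<\infty)\le I_i/(p_0-1).$$

Let $\pi'$ be $\pi_i$ cut at $l_*$, together with $l_*$. The decision to cut depends only on $z_i$ and the prefix, so $z_i$ and $\vartheta$ are independent given $\pi'$. On $\{l_*=l\}$, the density $F'$ of $z_i$ given $\pi'$ is at most $e^{p_0}/q$. Here $q$ is the probability, given the preceding transcript, of seeing this value of bit $l$ and cutting there. Therefore
$$\mathbb P^i(l_*<\infty,\ F'>e^{3p_0})\le2TBe^{-2p_0}\le e^{-\tau^2}\zeta .$$
Applying (A.3) to $\pi'$ with $\omega=\mathbf 1\{l_*<\infty,\ F'\le e^{3p_0}\}$ proves (A.6).

**Step 4: information under the true law.** Let $J_i$ be the information between $z_i$ and $\pi$ under $\mathbb P$, given $\vartheta$ and the other link variables. Use the conditional law of $\pi$ under $\mathbb P^i$ as a reference measure. Since $\tilde{\mathbb E}[h(u_i)F]=\tilde{\mathbb E}h(u_i)=1$,
$$J_i\le\mathbb E\log F=\tilde{\mathbb E}[h(u_i)\chi(F)].$$
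We split this expectation in three.

- On $\{F\le1\}$, use (A.3) under $\tilde{\mathbb P}$ with weight $\chi(F)$.
- On $\{1<F\le e^{p_0}\}$, use (A.3) under $\mathbb P^i$ with weight $\chi(F)/(p_0F)$.
- On $E_i$, the contribution is at most $\mathbb E[\log F;E_i]\le2p\,\mathbb P(E_i)+e^{-2p}\mathbb EF$.

The protocol sees $z_i$ only through $z_i+z_i'$. Data processing for the $\chi^2$-divergence thus gives $\mathbb E^iF\le2^p$, and so $\mathbb EF\le2^pe^{\tau^2}$. With (A.6), we obtain
$$J_i\lesssim(p/p_0)I_i+p\zeta.\tag{A.7}$$

**Step 5: posterior copies.** Let $\mathcal C$ collect the worker's $z_l$ from links $c\le t$. Let $\iota$ be the divergence of Step 1 for the triple $(\vartheta,\mathcal C,\pi)$. It suffices to bound $\iota$.

Put $R=\lfloor p_0/(2\tau^2)\rfloor$, and draw $\vartheta^1,\dots,\vartheta^R$ independently from the posterior of $\vartheta$ given $(z_S,\mathcal C,\pi)$. Define
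$$\mathcal H=\sum_{i\in S}\mathbb E\log h(u_i),\qquad \mathcal K=\mathbb E\,\mathrm{KL}(z_S\mid\mathcal C,\pi,\vartheta^1,\dots,\vartheta^R\,\|\,\gamma).$$
Given $(\mathcal C,\pi,\vartheta)$, the law of $z_S$ is proportional to $a_\pi(z_S)\prod_{i\in S}h(u_i)\,\gamma(dz_S)$. Here $a_\pi(z_S)$ is the probability, given $z_S$ and $\mathcal C$, that the worker's data are consistent with its messages. It does not depend on $\vartheta$.

The mean divergence of this law from $\gamma$ is $\mathcal H+I(z_S;\pi\mid\vartheta,\mathcal C)$. This is at most $\mathcal H+\sum_iJ_i$, because the $z_i$ are independent given $\vartheta$. Its mean divergence from the normalization of $a_\pi\gamma$ is $\mathcal H-\iota$. Hence $I(z_S;\vartheta\mid\mathcal C,\pi)\le\mathcal H-\iota$. By conditional independence, each copy after the first adds at most this much information, so
$$\mathcal K\le R\mathcal H-(R-1)\iota+\sum_{i\in S}J_i.\tag{A.8}$$

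**Step 6: each copy imposes a new constraint.** We show that
$$\mathcal K\ge R\mathcal H-CR\tau^2\sum_{i\in S}\big(\mathbb P(E_i)+\zeta\big).\tag{A.9}$$
Fix $i\in S$ and $l\in[R]$. Let $v^l$ be the link direction of observation $i$ under $\vartheta^l$, and set
$$W=\operatorname{span}(v^1,\dots,v^{l-1}),\quad u=\langle z_i,v^l\rangle,\quad a=\langle P_Wz_i,v^l\rangle,\quad\alpha=\|P_Wv^l\|_2 .$$
If $z_i$ had law $\gamma$, then given $P_Wz_i$ the variable $u$ would have the $\mathcal N(a,1-\alpha^2)$ density, denoted $\varphi_{a,\alpha}$. Define
$$Q_{il}=\begin{cases}1,&\alpha>\rho/2,\\ h(u)/H(a,\alpha),&\alpha\le\rho/2,\ |a|\le\rho,\\ h(u)\varphi(u)/\varphi_{a,\alpha}(u),&\alpha\le\rho/2,\ |a|>\rho.\end{cases}$$
Each factor has conditional mean one under $\gamma$. For fixed copies, $\prod_{i,l}Q_{il}$ is therefore a probability density with respect to $\gamma$, and $\mathcal K\ge\sum_{i,l}\mathbb E\log Q_{il}$.

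To evaluate one term, we may take $\vartheta^l$ to be the true parameter, since this leaves the joint law unchanged. The subspace $W$ is blind to it, so (A.2) gives
$$\mathbb P(\alpha>\rho/2)\le\exp(6s_0-d\rho^2/16)\le\zeta .$$
In the third case, $\log(\varphi/\varphi_{a,\alpha})(u)\ge a^2/2-au-\alpha^2\ge a^2/4-au$. Put $f=a\,\mathbf 1\{\alpha\le\rho/2,\ |a|>\rho\}$. Lemma A.1(3) yields
$$\mathbb E\log Q_{il}\ge\mathbb E\log h(u_i)+\mathbb E[f^2/4-fu]-C\tau^2\zeta .$$

On $E_i$, use $f^2/4-fu\ge-u^2$ and $\mathbb E[u^2;E_i]\le4\tau^2\mathbb P(E_i)+\zeta$.

Off $E_i$, apply (A.4) under $\mathbb P^i$ to $\pi^+=(\pi_i,\vartheta^1,\dots,\vartheta^{l-1})$, with $\omega=\mathbf 1_{E_i^c}$. We keep the same rule for generating the earlier copies from $(\pi_i,z_i)$, so blindness and conditional independence persist. Relative to the $\mathbb P^i$-posterior given $\pi_i$, each copy has density proportional to $h(\langle z_i,\cdot\rangle)$, hence between $e^{-\tau^2}$ and $e^{\tau^2}$. The density of $z_i$ given $\pi^+$ is thus at most $Fe^{2R\tau^2}\le e^{2p_0}$ off $E_i$, as Lemma A.4 requires. Using $\rho|f|\le f^2$ and $h\ge0.9$,
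$$\mathbb E[\omega fu]=\mathbb E^i[\omega fu\,h(u)]\le\tfrac15\mathbb E^i[\omega f^2]+\zeta\le\tfrac14\mathbb E[\omega f^2]+\zeta .$$
This proves (A.9).

Combining (A.6)–(A.9) gives
$$\iota\lesssim\frac{\tau^2p}{p_0^2}\sum_{i\in S}I_i+np\zeta .$$
Average over the conditioning, and use (A.5) and $\tau^2KT\le\Delta^3$. □

### A.6 Proof of Theorems 3.3 and 3.6(b)

*Proof.* **The end of the chain stays hidden.** Fix $t$ and the corresponding $\sigma$. The master's data contribute at most $nKw\tau^2$ to the divergence between $\mathbb P_\theta$ and $\mathbb P_\theta^{(t)}$. By the factorization of the likelihood and Lemma A.5,
$$\mathbb E\log\frac{d\mathbb P_\theta}{d\mathbb P_\theta^{(t)}}(\Pi_\sigma)\lesssim\Delta^{163}w(n+mB/p)+1\lesssim s_0\Delta^{-7}.$$
For fixed $\theta$, $\sigma$ is a stopping time. The inverse of this likelihood ratio therefore has mean one, so the negative part of its logarithm has mean at most one.

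If $t$ is the first time with $Z_t>e^{s_0}$, the logarithm exceeds $s_0$. That event thus has probability $O(\Delta^{-7})$. Summing over $t$ gives $\mathbb P(Z_T>e^{s_0})\le1/20$.

The law $\mathbb P_\theta^{(T)}$ does not depend on $\theta_K$. A change of measure and (A.2) give
$$\mathbb P\Big(Z_T\le e^{s_0},\ \langle\widehat\beta,\theta_K\rangle>\frac{\|\widehat\beta\|_2}{16\Gamma}\Big)\le\exp\Big(s_0+2-\frac d{1024\tau}\Big)\le\frac1{20}.$$
So, with probability at least $0.9$, we have $\langle\widehat\beta,\theta_K\rangle\le\|\widehat\beta\|_2/(16\Gamma)$.

**Consequences.** On this event, Lemma A.2 gives $\mathcal L(\widehat\beta)\ge\mathcal L_0+\epsilon_0$. Since $\mathcal L\ge\mathcal L_0$ everywhere,
$$\mathbb E\,\mathcal E(\widehat\beta)\ge0.4\,\epsilon_0\ge\Delta^{-284}\min\{1,s/(n+mB/p)\}.\tag{A.10}$$
Lemma A.2 also gives $\|\beta^*\|_2\le1$ and $\langle\beta^*,\theta_K\rangle\ge1/(4\Gamma)$. Considering $\|\widehat\beta\|_2\le2$ and $\|\widehat\beta\|_2>2$ separately, the same event implies $\|\widehat\beta-\beta^*\|_2\ge1/(8\Gamma)$.

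Each bound holds on average over $\theta$, and hence for some $\theta$. The curvature in Lemma A.2 is at least $\Delta^{-290}\min\{1,s/(n+mB/p)\}$, so Theorem 3.6(b) follows.

**The centralized term.** Now let $s$ be arbitrary. Put $\Gamma_0=C_0\log(Np)$ and $\epsilon_1=\min\{1,\sqrt{s/N}\}/(16\Gamma_0)$. Draw $\theta$ uniformly from $\{\pm s^{-1/2}\}^s$, padded with zeros. With $g\sim\gamma$ and a uniform common sign, let
$$(X,Y)=\pm\big((\epsilon_1\theta+g)/\Gamma_0,\ y_1\big),$$
where $y_1=1$ for the absolute loss and $y_1=2$ for the Huber loss. Up to an additive constant, the risk is
$$-\frac{\epsilon_1}{\Gamma_0}\langle\theta,\beta\rangle+2\,\mathbb E\,\psi\Big(\Big(\frac{\langle\epsilon_1\theta+g,\beta\rangle}{\Gamma_0}-1\Big)_+\Big).$$
At $\beta=\theta$ this is at most $-0.9\epsilon_1/\Gamma_0$. If $\|\beta\|_2\ge8\Gamma_0$ it is nonnegative, because the event $\langle g,\beta\rangle\ge\|\beta\|_2$ contributes at least $\|\beta\|_2/(14\Gamma_0)$ to the second term.

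The $N$ observations carry at most $N\epsilon_1^2/(2s)$ nats about each sign of $\theta$. Pinsker's inequality gives $\mathbb E\|\mathbb E[\theta\mid\text{data}]\|_2^2\le N\epsilon_1^2/s$, so
$$\mathbb E\big[\langle\theta,\widehat\beta\rangle;\ \|\widehat\beta\|_2\le8\Gamma_0\big]\le\tfrac12 .$$
Every estimator therefore has
$$\mathbb E\,\mathcal E(\widehat\beta)\ge0.4\,\epsilon_1/\Gamma_0\gtrsim\Gamma_0^{-2}\min\{1,\sqrt{s/N}\}.\tag{A.11}$$

If $s\ge\Delta^{200}$, Theorem 3.3 follows from (A.10) and (A.11). Otherwise $n+mB/p\ge\sqrt N$ gives
$$\min\{1,s/(n+mB/p)\}\le\Delta^{100}\min\{1,\sqrt{s/N}\},$$
and (A.11) alone suffices. □
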